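\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\MinPts}{\mathit{MinPts}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathbb{C}}
\newcommand{\Nrv}{\mathbb{N}}

\title{STABILITY OF TDA MAPPER FOR POINT CLOUD DATA\\
VIA ONE INCLUSION OF GRAPHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When TDA mapper is run with DBSCAN, its output depends on the size of the
bins and on a radius $\epsilon$. Bungula and Darcy proved that, in the absence
of free-border points, moving every data point by at most $\delta$ changes the
resulting bi-filtration of homology groups by at most a $2\delta$-interleaving.
We give a short, self-contained proof. In each bin, join every core point to its
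neighbors. Without free-border points, the clusters are the connected components
of this graph. A single inclusion between such graphs then gives both
bi-filtrations, the interleaving maps, and all the identities between them. The
stability argument itself needs no assumption on free-border points, and that
assumption holds automatically for $\MinPts\le 3$.
\end{abstract}

\section{Introduction}

Topological data analysis (TDA) summarizes a dataset by its shape, and such a
summary can be trusted only if it tolerates noise. For persistence diagrams this
is guaranteed by the stability theorem of \cite{CEH}. When several parameters
vary, closeness is expressed by the interleavings of Chazal et al.\
\cite{Chazal}, whose multi-parameter theory is due to Michael Lesnick
\cite{Lesnick}.

The summary studied here is \textit{TDA mapper}, an algorithm of Gurjeet Singh,
Facundo M\'emoli and Gunnar Carlsson \cite{SMC}. In \cite{DMW}, Tamal Dey,
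Facundo M\'emoli and Yusu Wang let the cover grow and obtained stability of the
resulting \textit{Multiscale Mapper}. In \cite{CO}, Mathieu Carri\`ere and Steve
Oudot measured the stability of mapper by comparing it with the Reeb graph. A
recent survey is \cite[section 3.2]{SST}.

In \cite{BD}, Wako Bungula and Isabel Darcy treated point clouds clustered by
DBSCAN. Their main theorem assumes that there are no free-border points. It says
that the bi-filtrations in bin size and $\epsilon$ of a dataset and of its
$\delta$-perturbation are $2\delta$-interleaved, at the level of cluster covers,
of nerves, and of homology \cite[proposition 1, corollaries 2 and 3]{BD}. We know
of no proof other than theirs. It rests on two lemmas about representing clusters
by core points. Containment of clusters is then proved three times: for growing
bins, for growing $\epsilon$, and, by following chains of core points, for the
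perturbation. Contiguous simplicial maps are used to pass to homology.

While \cite{BD} compares clusters, this paper compares graphs. We examine the
DBSCAN algorithm once, for one bin of one dataset, and find that its clusters are
the components of a graph. The three containment arguments then become one
inclusion of edge sets. No chain has to be carried from one dataset to the other,
no representative is chosen, and contiguity is not needed. Outside the
definitions, we use only the fact that simplicial homology is a functor.

Several ingredients are borrowed. The shift $(\delta,2\delta)$, the triangle
inequality behind it, and the use of containment to define maps all come from
\cite{BD}. The variant DBSCAN*, which discards all border points \cite{CMS}, is
known to compute the components of a degree-Rips complex; see \cite{MH} and
\cite[example 2]{Jardine}. Alexander Rolle and Luis Scoccola \cite{RS} proved
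stability for clusterings of that kind by working in a poset of clusterings.
Clustering is treated as a functor in \cite{CM}, the argument of lemma
\ref{functor} is used for spaces in \cite{DMW}, and the principle that functors
preserve interleavings can be found in \cite{BdSS}. Our addition is to keep the
edges that lead to border points. This brings DBSCAN itself within reach of these
ideas and confines the free-border assumption to lemma \ref{components}.

Section \ref{pipeline} fixes the setting. Section \ref{nerves} passes from graphs
to covers, nerves and homology, and section \ref{dbscan} describes the graph
behind DBSCAN. Section \ref{stability} proves the inclusion and deduces
stability.

\section{TDA Mapper Pipeline}\label{pipeline}

A \textit{dataset} is a list $X=(x_1,\dots,x_n)$ of points in a metric space
$(Z,d)$. We refer to a point by its label in $[n]=\{1,\dots,n\}$, so bins and
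clusters are subsets of $[n]$. Mapper has three steps.
\begin{itemize}
\item Choose \textit{bins} $X_a(t)\subseteq[n]$, indexed by $a$ in a finite set
$A$, which grow with a size parameter $t\in\R$.
\item Cluster each bin separately. The \textit{cluster cover} has one member
$(a,C)$ for each cluster $C$ of each bin $a$. Noise is left uncovered.
\item Output the \textit{nerve} of this cover. Its simplices are the nonempty
sets of members whose clusters have a common point.
\end{itemize}

\begin{definition}[$\delta$-perturbation]\label{perturb}
Let $\delta\ge0$. A dataset $Y=(y_1,\dots,y_n)$, with bins $Y_a(t)$, is a
$\delta$-perturbation of $X$ if $d(x_i,y_i)\le\delta$ for all $i$, and enlarging
a bin by $\delta$ captures the moved points:
\begin{equation}\label{bins}
X_a(t)\subseteq Y_a(t+\delta),\qquad Y_a(t)\subseteq X_a(t+\delta)
\qquad\text{for all }a,t.
\end{equation}
\end{definition}

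Condition \eqref{bins} spells out the unit in which bin size is measured in
\cite[section 6.2]{BD}, where $Y$ is called $X_\delta$. It follows from the
triangle inequality if the bins are thickenings of regions $B_a\subseteq Z$, that
is, $X_a(t)=\{i: d(x_i,B_a)\le t\}$ and likewise for $Y$. It also holds for
pullback bins $X_a(t)=\{i: f(x_i)\in[l_a-t,r_a+t]\}$ whenever the filter values
move by at most $\delta$, as they do for a $1$-Lipschitz filter $f$.

\section{Filtrations via Nerves of Components}\label{nerves}

By a \textit{graph} we mean a set of undirected edges on $[n]$, with loops
allowed. Its vertices are the endpoints of its edges, and its components are
regarded as subsets of $[n]$. For families of graphs $G=(G_a)_{a\in A}$, write
$G\subseteq G'$ if $G_a\subseteq G'_a$ for every $a$.

\begin{definition}[component cover]
The cover $\Cov(G)$ consists of the pairs $(a,C)$ with $C$ a component of $G_a$.
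Its nerve is denoted by $\Nrv(\Cov(G))$. A map of covers sends each member to a
member containing it.
\end{definition}

Throughout, $F(G)$ stands for any one of $\Cov(G)$, $\Nrv(\Cov(G))$ and
$H_k(\Nrv(\Cov(G)))$, with arbitrary degree $k$ and coefficients. A \textit{map}
is accordingly a map of covers, a simplicial map, or a homomorphism.

\begin{lemma}\label{functor}
$F$ is a functor. That is, each inclusion $G\subseteq G'$ induces a map
$F(G)\to F(G')$, which is the identity if $G=G'$, and the maps induced by
$G\subseteq G'\subseteq G''$ compose to the map induced by $G\subseteq G''$.
\end{lemma}

\begin{proof}
A component $C$ of $G_a$ is connected in $G'_a$, so it lies in exactly one
component $C'$ of $G'_a$. Send $(a,C)$ to $(a,C')$. The uniqueness of $C'$ gives
the identity and composition rules. Sets with a common point still have one after
being enlarged, so the same vertex map is a simplicial map of nerves. Finally,
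apply the functor $H_k$.
\end{proof}

\section{DBSCAN}\label{dbscan}

Fix an integer $\MinPts\ge1$. In this section we also fix a dataset $X$, a bin
$X_a(t)$ and a radius $\epsilon\in\R$. The \textit{neighborhood} of $i\in[n]$ is
\[
N(i)=\{\,j : i,j\in X_a(t)\text{ and } d(x_i,x_j)\le\epsilon\,\}.
\]
It is empty if $i$ is outside the bin or $\epsilon<0$. Note that $j\in N(i)$ if
and only if $i\in N(j)$.

\begin{definition}[density-reachable, density-connected \cite{Ester}]
Call $i$ a core point if $|N(i)|\ge\MinPts$, and write $i\to j$ if $i$ is a core
point and $j\in N(i)$. A point $q$ is density-reachable from $p$, written
$p\rightsquigarrow q$, if a chain of one or more arrows leads from $p$ to $q$.
Two points are density-connected if both are density-reachable from a common
point.
\end{definition}

Every core point $p$ has the arrow $p\to p$, and an arrow between two core points
can be reversed. DBSCAN visits the core points in some order. Whenever it meets a
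core point $p$ that is not yet in a cluster, it makes a new cluster out of the
unassigned points of $R(p)=\{q: p\rightsquigarrow q\}$. The points left over at
the end are noise.

\begin{definition}[free-border point \cite{BD}]
A non-core point $s$ is a free-border point of the bin if there are arrows
$p\to s$ and $q\to s$ with $p$ and $q$ not density-connected.
\end{definition}

\begin{definition}[DBSCAN graph]
The graph $G^X_a(t,\epsilon)$ has an edge $\{i,j\}$ for each arrow $i\to j$. We
write $G^X(t,\epsilon)$ for the family $(G^X_a(t,\epsilon))_{a\in A}$.
\end{definition}

\begin{lemma}\label{components}
If the bin has no free-border point, then its DBSCAN clusters are the components
of $G^X_a(t,\epsilon)$, whatever the order of the points.
\end{lemma}

\begin{proof}
Let $p$ be a core point. The set $R(p)$ is connected and contains $p$. We claim
that no edge leaves it. Let $\{s,q\}$ be an edge with $s\in R(p)$. If $s$ is a
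core point, then $s\to q$, so $q\in R(p)$. Otherwise $q\to s$. Let $r\to s$ be
the last arrow of a chain from $p$ to $s$. Since $s$ is not a free-border point,
some $o$ satisfies $o\rightsquigarrow r$ and $o\rightsquigarrow q$. The chain
from $o$ to $r$ consists of core points, so it can be reversed, and
$p\rightsquigarrow r\rightsquigarrow o\rightsquigarrow q$. This proves the claim.

Thus $R(p)$ is the component of $p$. Components are disjoint and each contains a
core point, so DBSCAN outputs exactly the components, one at a time.
\end{proof}

\section{Bi-Filtrations and Stability}\label{stability}

\subsection{Interleaving of Bi-filtrations}

Order the parameters $u=(t,\epsilon)\in\R^2$ coordinatewise. A
\textit{bi-filtration} on a set $P\subseteq\R^2$ is a functor $M$ on the poset
$P$. Its maps $M(u)\to M(u')$, for $u\le u'$, are called \textit{transition
maps}.

\begin{definition}[interleaving \cite{Chazal,Lesnick}]\label{interleave}
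Let $v\ge(0,0)$ and $P+v\subseteq P$. Bi-filtrations $M$ and $M'$ on $P$ are
$v$-interleaved if there are maps
\[
\phi_u:M(u)\to M'(u+v),\qquad \psi_u:M'(u)\to M(u+v)\qquad(u\in P)
\]
that commute with the transition maps, such that $\psi_{u+v}\circ\phi_u$ and
$\phi_{u+v}\circ\psi_u$ are the transition maps from $u$ to $u+2v$. For a number
$\xi\ge0$, $\xi$-interleaved means $(\xi,\xi)$-interleaved.
\end{definition}

\subsection{Stability Against Perturbation}

\begin{prop}\label{inclusion}
If $Y$ is a $\delta$-perturbation of $X$ and $u'\ge u+(\delta,2\delta)$, then
$G^X(u)\subseteq G^Y(u')$.
\end{prop}

\begin{proof}
Write $u=(t,\epsilon)$ and $u'=(t',\epsilon')$, and fix $a$. Let $N(i)$ and
$N'(i)$ be the neighborhoods for $X$ at $u$ and for $Y$ at $u'$. If $j\in N(i)$,
then $i,j\in Y_a(t')$ by \eqref{bins}, and
$d(y_i,y_j)\le d(x_i,x_j)+2\delta\le\epsilon'$. Hence $N(i)\subseteq N'(i)$, so
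core points remain core points and arrows remain arrows.
\end{proof}

\begin{theorem}[stability of component covers]\label{main}
Let $Y$ be a $\delta$-perturbation of $X$, and let $v\ge(\delta,2\delta)$. Then
$u\mapsto F(G^X(u))$ and $u\mapsto F(G^Y(u))$ are $v$-interleaved bi-filtrations
on $\R^2$.
\end{theorem}

\begin{proof}
A dataset is a $0$-perturbation of itself, and definition \ref{perturb} is
symmetric in $X$ and $Y$. So for $u\le u'$, proposition \ref{inclusion} gives
\begin{align*}
G^X(u)&\subseteq G^X(u'), & G^Y(u)&\subseteq G^Y(u'),\\
G^X(u)&\subseteq G^Y(u+v), & G^Y(u)&\subseteq G^X(u+v).
\end{align*}
Apply $F$. The first row yields the transition maps, and the second yields
$\phi_u$ and $\psi_u$. In each identity required by definition \ref{interleave},
the two sides come from chains of inclusions with the same first and last terms.
They are therefore equal by lemma \ref{functor}.
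\end{proof}

The theorem of Bungula and Darcy is the following special case. The set $P$ may
be, for example, the whole plane, a quadrant, or a grid of step $\delta$.

\begin{corollary}[Bungula and Darcy \cite{BD}]\label{bd}
Let $Y$ be a $\delta$-perturbation of $X$, let $v\ge(\delta,2\delta)$, and let
$P\subseteq\R^2$ satisfy $P+v\subseteq P$. Suppose that no bin of $X$ or of $Y$
has a free-border point at a parameter in $P$. Then the DBSCAN cluster covers of
$X$ and of $Y$ form $v$-interleaved bi-filtrations on $P$, and so do their nerves
and the $k^{th}$ homology groups of their nerves, for every $k$. For
$v=(2\delta,2\delta)$, these are $2\delta$-interleavings.
\end{corollary}

\begin{proof}
By lemma \ref{components}, the cluster covers at $u\in P$ are $\Cov(G^X(u))$ and
$\Cov(G^Y(u))$. Restrict theorem \ref{main} to $P$.
\end{proof}

This completes the proof. Free-border points are excluded for $\MinPts\le2$ in
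\cite[corollary 1]{BD}, and the same count goes one step further.

\begin{corollary}
If $\MinPts\le3$, the conclusion of corollary \ref{bd} holds on $P=\R^2$ with no
assumption on free-border points.
\end{corollary}

\begin{proof}
Suppose that $s$ is a free-border point, with arrows $p\to s$ and $q\to s$ as in
the definition. Then $p\ne q$, since a core point is density-connected to itself,
and $s\ne p,q$, since $s$ is not a core point. All three points lie in $N(s)$, so
$|N(s)|\ge3\ge\MinPts$. This makes $s$ a core point, a contradiction.
\end{proof}

\noindent\textit{Remark-1} Where free-border points do occur, the component cover
merges the clusters that compete for them. There, theorem \ref{main} concerns this
merged cover and not the order-dependent output of DBSCAN, which need not form a
filtration at all \cite[section 4.1]{BD}.

\medskip
\noindent\textit{Remark-2} Lowering $\MinPts$ only adds arrows. So, in the absence
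of free-border points, lemmas \ref{functor} and \ref{components} also give the
filtration in $\MinPts$ of \cite[section 4.3]{BD}.

\medskip
\noindent\textit{Remark-3} Because datasets are lists, points that collide under
the perturbation are still counted separately. This convention is tacit in
\cite{BD}, and the theorem requires it. Take $\delta>0$, one bin containing all
points, $\MinPts=2$, and $X=(0,\delta)$, $Y=(0,0)$ in $\R$. If $Y$ were counted as
a single point it would never have a cluster, whereas $X$ has a class in $H_0$
that never dies.

\end{document}
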